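# OffsetTree: Differentially Private Hierarchical Decompositions at the Cost of One Histogram

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a sensitive set $D$ of tuples from a domain $\Omega$, to be summarized by splitting $\Omega$ recursively and publishing a noisy count for each final cell. The PrivTree algorithm of Zhang, Xiao and Xie makes its splitting decisions under $\varepsilon$-differential privacy with a noise scale independent of the recursion depth. However, (i) this scale always exceeds $2/\varepsilon$, (ii) the privacy proof needs a bias that grows linearly with the depth, and (iii) the counts require a separate privacy budget.

We present *OffsetTree*, which releases both the decomposition and its leaf counts with Laplace noise of scale exactly $1/\varepsilon$. It subtracts from each count an offset that cancels the privacy cost of the tests made below that node. For identifying the heavy nodes of a tree with node set $V$ and failure probability $\eta$, it reduces the recent margin $\frac2\varepsilon\ln\frac{|V|}{\eta}$ of Lebeda and Wu to at most $\frac1\varepsilon\ln\frac{|V|}{2\eta}$. Its margin is optimal up to an additive $\frac{\ln 3}{\varepsilon}+\frac32$ on trees without single-child nodes, and up to an additive $O(\frac1\varepsilon\log\log h+1)$ on all trees of height $h$.

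## 1. Introduction

A histogram on a public partition is easy to release under $\varepsilon$-differential privacy: one adds Laplace noise of scale $1/\varepsilon$ to each cell [4]. Skewed data call for a partition that is fine in dense regions and coarse elsewhere. Such partitions are usually built by recursive splitting, and they are used for spatial synopses and sequence models [10], frequent prefixes [9], and random forests [8]. The difficulty is that one tuple influences a splitting decision at every level.

Zhang, Xiao and Xie [10] showed that the noise need not grow with the number of levels. Their algorithm, PrivTree, lowers each count by $\delta$ per level and adds Laplace noise of scale $\lambda$. Their main theorem [10, Theorem 3.1] states that the resulting tree, without counts, is $\varepsilon$-differentially private if

$$\lambda\ \ge\ \frac{2e^\gamma-1}{e^\gamma-1}\cdot\frac1\varepsilon\qquad\text{and}\qquad\delta=\gamma\lambda\quad\text{for some }\gamma>0. \tag{1}$$

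Every choice of $\gamma$ gives $\lambda>2/\varepsilon$ and $\delta>1/\varepsilon$.

The strongest later result under pure privacy that we know of is due to Lebeda and Wu [9]. Their mechanism, TreeEM, needs no bias on a finite tree, and its error has the optimal order on complete trees. Its error bound corresponds to a noise scale of $2/\varepsilon$, and it releases no counts. Both methods thus spend at least twice the cost of a flat histogram on the tree alone.

**Contributions.** We show that the tree can be released at no privacy cost beyond that of its leaf counts. Specifically:

1. We propose OffsetTree, which releases a decomposition together with its leaf counts. For every hierarchy and every admissible monotone splitting rule, condition (1) is replaced by $\lambda\ge1/\varepsilon$. (Section 3.3)
2. We bound the error probabilities of its tests and counts by those of the Laplace mechanism applied to every node with the entire budget. On infinite trees, the thresholds need to grow only to ensure termination, and we determine the critical growth rate. (Section 3.4)
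3. We give a top-down variant that attains $\lambda=1/\varepsilon$ for the more general scores that [10] uses on sequence data. (Section 3.5)
4. We determine the optimal margin for heavy-node classification on every tree, up to a small additive term. (Section 4)

## 2. Preliminaries

### 2.1 Differential Privacy

Two datasets are *neighboring* if they differ by the insertion of one tuple. An algorithm $\mathcal A$ is *$\varepsilon$-differentially private* [4] if $\Pr[\mathcal A(D)\in E]\le e^\varepsilon\Pr[\mathcal A(D')\in E]$ for all neighboring $D,D'$ and all measurable $E$. For datasets that differ by $s$ insertions, the factor becomes $e^{s\varepsilon}$ (*group privacy*).

The distribution $\mathrm{Lap}(\lambda)$ has density $f(z)=\frac1{2\lambda}e^{-|z|/\lambda}$. For all real $z$ and $a$,

$$f(z+a)\le e^{|a|/\lambda}f(z),\qquad \Pr[\mathrm{Lap}(\lambda)>a]\le\tfrac12e^{-a/\lambda}. \tag{2}$$

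### 2.2 Hierarchical Decompositions

A *hierarchy* is a public rooted tree, finite or infinite, with node set $V$. Each node $v$ has a region $\mathrm{dom}(v)\subseteq\Omega$ and a finite set $\mathrm{ch}(v)$ of children, whose regions are disjoint subsets of $\mathrm{dom}(v)$. A node without children is *terminal*. The root has depth $0$, and $w\preceq v$ means that $w$ is $v$ or a descendant of $v$. We write $n=|D|$, and $c(v)$ for the number of tuples in $\mathrm{dom}(v)$.

A *decomposition* is a finite subtree that contains the root and in which each node has all or none of its children.

A *monotone splitting rule* assigns to each non-terminal $v$ a public Borel set $R_v\subseteq\mathbb R^{\mathrm{ch}(v)}$ that is closed under increasing coordinates. The rule asks for a split when the noisy counts of the children form a vector in $R_v$. Given public thresholds $\theta(v)$, two examples are:

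- the *max rule*, $R_v=\{y: y_u>\theta(u)\text{ for some }u\in\mathrm{ch}(v)\}$;
- the *sum rule*, $R_v=\{y:\sum_u y_u>\theta(v)\}$.

Let $\pi_v$ be the probability that a vector of independent $\mathrm{Lap}(\lambda)$ variables lies in $R_v$. The rule is *admissible* if every $\pi_v<1$ and $\sum_v\pi_v<\infty$.

On a finite hierarchy, both examples are admissible for arbitrary thresholds. On the infinite hierarchy of fanout $\beta\ge2$, both are admissible for $\theta(v)=\theta+\delta\cdot\mathrm{depth}(v)$ whenever $\delta>\lambda\ln\beta$. This follows from the Chernoff bound $\pi_v=O(e^{-s\theta(v)/\lambda})$, which holds for each fixed $s\in(0,1)$.

## 3. Private Decompositions

This section reviews PrivTree, explains the idea that replaces its bias, and then presents and analyzes OffsetTree.

### 3.1 PrivTree Revisited

PrivTree proceeds from the root and splits a visited node $v$ if

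$$\max\{\theta-\delta,\ c(v)-\delta\cdot\mathrm{depth}(v)\}+\mathrm{Lap}(\lambda)>\theta.$$

The bias makes the privacy costs along a path decay geometrically, and the lower cutoff $\theta-\delta$ removes the cost of very light nodes. Summing these costs gives (1).

The parameters recommended in [10] are $\lambda=\frac{2\beta-1}{\beta-1}\cdot\frac1\varepsilon$ and $\delta=\lambda\ln\beta$. With them, every visited node is split with probability at least $\frac1{2\beta}$, even if it is empty. When counts are wanted, the budget is divided equally. A quadtree then uses scale $\frac{14}{3\varepsilon}$ for the splits and $\frac2\varepsilon$ for the counts.

### 3.2 Rationale Behind the Solution

Publishing a leaf $v$ reveals two things: that $v$ was not split, and a noisy count. Suppose that inserting a tuple into $\mathrm{dom}(v)$ multiplies the probability of the first event by $e^{-\varphi/\lambda}$, where $\varphi\in[0,1]$. Publishing $c(v)+\mathrm{Lap}(\lambda)$ as well would bring the cost to $(\varphi+1)/\lambda$.

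Now consider the *offset*

$$B(v)=\lambda\ln\frac1{\Pr[v\text{ is not split}]}.$$

The insertion raises $B(v)$ by exactly $\varphi$, so it raises $c(v)-B(v)$ by only $1-\varphi$. If the noise is added to this difference, the two costs sum to $1/\lambda$, whatever the value of $\varphi$. If the same noisy difference is used in the test at the parent, then $\varphi\le1$ holds at the parent too, and the argument continues up the tree.

The offset is large only when $v$ is very likely to be split. In that case its count is very unlikely to be published.

### 3.3 The OffsetTree Algorithm

For a non-terminal $v$ and $x\in\mathbb R^{\mathrm{ch}(v)}$, define

$$g_v(x)=-\lambda\ln\Pr[x+Z\notin R_v],$$

where $Z$ has independent $\mathrm{Lap}(\lambda)$ coordinates. Set $g_v=0$ for terminal $v$. By (2) and $\pi_v<1$, the function $g_v$ is finite and nonnegative. Moreover,

$$\text{raising one coordinate of }x\text{ by }a\ge0\text{ raises }g_v(x)\text{ by an amount in }[0,a]. \tag{3}$$

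The lower bound in (3) holds because the rule is monotone, and the upper bound follows from (2).

> **Algorithm 1: OffsetTree** $(D,\lambda,(R_v))$
>
> 1. From the bottom up, compute
> $$B(v)=\sum_{u\in\mathrm{ch}(v)}B(u)+g_v\big((b(u))_{u\in\mathrm{ch}(v)}\big),\qquad b(v)=c(v)-B(v).$$
> 2. For each node $v$, independently set $\hat b(v)=b(v)+\mathrm{Lap}(\lambda)$.
> 3. Say that a non-terminal $v$ *fires* if $(\hat b(u))_{u\in\mathrm{ch}(v)}\in R_v$.
> 4. *Split* every node $v$ such that some $w\preceq v$ fires.
> 5. Return the decomposition $\mathcal T$ formed by the root and the children of split nodes, together with $\hat b(v)$ for each leaf $v$ of $\mathcal T$.

The offsets are deterministic functions of $D$ and are never released. On an infinite hierarchy, $B(v)$ is defined as the limit of the offsets obtained by cutting the hierarchy at depth $m\to\infty$. The following lemma shows that this agrees with Section 3.2. Proofs not given in the text appear in the appendix.

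**Lemma 3.1.** *For an admissible monotone rule, every $B(v)$ exists and is finite, $\mathcal T$ is finite with probability one, and $\Pr[v\text{ is not split}]=e^{-B(v)/\lambda}$.*

**Privacy Analysis.** Let $D'$ be obtained by inserting a tuple $t$ into $D$, and let primes denote quantities computed from $D'$. If $t\notin\mathrm{dom}(v)$, then $B'(v)=B(v)$ and $b'(v)=b(v)$. We first show that

$$0\le B'(v)-B(v)\le1\qquad\text{whenever }t\in\mathrm{dom}(v). \tag{4}$$

On a finite hierarchy, we use induction from the bottom. If no child of $v$ contains $t$, then $B'(v)=B(v)$. Otherwise exactly one child $u$ contains $t$, and $\varphi=B'(u)-B(u)$ lies in $[0,1]$. Then $b'(u)-b(u)=1-\varphi$, so by (3) the term $g_v$ rises by an amount in $[0,1-\varphi]$. Hence $B'(v)-B(v)\in[\varphi,1]$. Taking limits gives (4) on infinite hierarchies.

Next, we compute the output distribution. Fix a decomposition $T$ with leaf set $L$. Call an internal node of $T$ *lowest* if all its children are in $L$. Then $\mathcal T=T$ holds exactly when

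- no node of $L$ is split, and
- every lowest internal node of $T$ fires.

These conditions are necessary, because a split node with no split child must itself fire. They are sufficient, because every internal node of $T$ is a lowest one or an ancestor of one.

The second condition says that $(\hat b(v))_{v\in L}$ lies in a set $E_T$ that does not depend on $D$. For $v\in L$, the event that $v$ is not split depends only on the noise at proper descendants of $v$. These events are therefore independent of one another and of $(\hat b(v))_{v\in L}$. By Lemma 3.1, the output has density

$$p_D(T,y)=\mathbf 1[y\in E_T]\ \prod_{v\in L}e^{-B(v)/\lambda}\,f\big(y_v-b(v)\big),\qquad y\in\mathbb R^L. \tag{5}$$

At most one $v\in L$ contains $t$, and only its factor in (5) can change. Put $\varphi=B'(v)-B(v)$, so that $b'(v)=b(v)+1-\varphi$. By (2) and (4), for $y\in E_T$,

$$\left|\ln\frac{p_{D'}(T,y)}{p_D(T,y)}\right|\ \le\ \frac\varphi\lambda+\frac{1-\varphi}\lambda\ =\ \frac1\lambda .$$

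Integrating over $y$ and summing over the countably many $T$ proves our main theorem.

**Theorem 3.1.** *For every hierarchy and every admissible monotone splitting rule, OffsetTree, including its leaf counts, is $\varepsilon$-differentially private if $\lambda\ge1/\varepsilon$.*

### 3.4 Accuracy and Parameterization

**Comparison with the Laplace Mechanism.** As a benchmark, let $\hat c(v)=c(v)+\mathrm{Lap}(\lambda)$ independently for all nodes. Releasing these values on $h$ levels would cost $h/\lambda$. OffsetTree costs $1/\lambda$, yet its errors are dominated by theirs in the following sense.

**Theorem 3.2.** *OffsetTree has the following properties.*

*(a) For non-terminal $v$, $\ \Pr[v\text{ fires}]\le\Pr[(\hat c(u))_{u\in\mathrm{ch}(v)}\in R_v]$.*

*(b) For non-terminal $v$, $\ \Pr[v\text{ is not split}]\le\Pr[(\hat c(u))_{u\in\mathrm{ch}(v)}\notin R_v]$.*

*(c) For every finite set $A$ of pairwise incomparable nodes and every Borel set $E\subseteq\mathbb R^A$,*

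$$\Pr[\text{no node of }A\text{ is split, and }(\hat b(v))_{v\in A}\in E]\le\Pr[(\hat c(v))_{v\in A}\in E].$$

*(d) For every point of $\Omega$ and every $s>0$, the probability that the point lies in a leaf $v$ of $\mathcal T$ with $B(v)>s$ is at most $e^{-s/\lambda}$.*

For example, on a finite hierarchy, (c) and a union bound show that all published counts are within $\lambda\ln(|V|/\eta)$ of the truth with probability at least $1-\eta$. Part (d) says that the offset in a given published cell is typically $O(\lambda)$, at any depth.

The published counts are not unbiased, whereas the separately drawn counts of [10] are. An application that needs unbiased counts can still divide its budget as in [10].

**Choice of Rule.** The sum rule tests each node on the total of its children's noisy counts, so the noise in a test is a sum of Laplace variables. The max rule gives the sharper guarantees on individual nodes, and we use it from now on. Define

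$$S=\{v:\ \hat b(w)>\theta(w)\text{ for some }w\preceq v\}.$$

This set consists of the internal nodes of $\mathcal T$ and the leaves whose published count exceeds their threshold. It is therefore a function of the output. By (2), Theorem 3.2(c), and $B\ge0$,

$$\Pr[v\notin S]\le\tfrac12e^{(\theta(v)-c(v))/\lambda},\qquad \Pr[\hat b(v)>\theta(v)]\le\tfrac12e^{(c(v)-\theta(v))/\lambda}. \tag{6}$$

**Choice of Thresholds.** On a finite hierarchy, a constant threshold may be used. In the infinite setting of [10], let $\mathcal T^+$ be the decomposition that splits exactly the nodes of $S$. It is the counterpart of the tree that PrivTree returns. Let $\mathcal T^*$ be the noise-free tree that splits exactly the nodes with $c(v)>\theta$.

**Corollary 1.** *On the infinite hierarchy of fanout $\beta$, let $\lambda=1/\varepsilon$ and $\theta(v)=\theta+\delta\cdot\mathrm{depth}(v)$, where $\delta>\frac{\ln\beta}\varepsilon$. Then $\mathcal T^+$ is $\varepsilon$-differentially private and has finite expected size. For every node $v$,*

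$$\Pr[v\notin S]\le\tfrac12e^{-\varepsilon(c(v)-\theta(v))},\qquad \Pr[v\in S]\le\frac{e^{\varepsilon(c(v)-\theta(v))}}{2(1-\beta e^{-\varepsilon\delta})}.$$

*If $\delta=\frac{\ln(2\beta)}\varepsilon$ and $|\mathcal T^*|>1$, then $\mathbb E|\mathcal T^+|\le|\mathcal T^*|+\beta$.*

The corresponding size bound in [10, Lemma 3.2] is $2|\mathcal T^*|$, and it uses a larger $\delta$. No algorithm can extend the range of $\delta$ in Corollary 1.

**Lemma 3.2.** *Let $0\le\delta\le\frac{\ln\beta}\varepsilon$. Suppose that an $\varepsilon$-differentially private algorithm on the infinite hierarchy of fanout $\beta$ splits each $v$ with probability at least $\frac12$ whenever $c(v)\ge\theta+\delta\cdot\mathrm{depth}(v)$. Then its output on the empty dataset has infinite expected size.*

**Running Time.** We assume exact real arithmetic. Given the counts, the max rule takes $O(|V|)$ operations on a finite hierarchy.

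Now consider a complete hierarchy with $h$ levels and thresholds that depend only on depth. At most $nh$ nodes are nonempty, and the offset of an empty node depends only on its depth. All offsets are thus found in $O(\beta(n+1)h)$ operations.

The output can then be drawn from the root down. Each child $u$ of a node is independently split, unsplit with $\hat b(u)>\theta(u)$, or unsplit with $\hat b(u)\le\theta(u)$, with known probabilities. Conditioning on the parent being split only excludes the case that all children are of the third kind. Sampling therefore takes $O(|\mathcal T|)$ operations.

An infinite hierarchy can be cut at any public depth, such as the precision of the coordinates. That depth enters neither $\lambda$ nor (6).

### 3.5 Extension to General Scores

Theorem 3.1 uses the fact that an insertion raises the count of every node containing the tuple by exactly one. PrivTree also applies to other scores $\mu$, such as the one that [10] uses for sequences. Assume that $\mu(u)\le\mu(v)$ for every child $u$ of $v$. Assume also that an insertion raises $\mu$ by amounts in $[0,1]$ along one downward path from the root and changes no other score.

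For such scores we keep PrivTree's top-down traversal and change only its test. With $\gamma=\delta/\lambda$, a visited non-terminal node $v$ is split with probability $\psi(x(v))$, where

$$x(v)=\frac{\mu(v)-\theta-\delta\cdot\mathrm{depth}(v)}\lambda,\qquad \psi(x)=\frac{e^{-\gamma}+e^x}{1+e^x}.$$

Equivalently, the biased score is tested with logistic noise of scale $\lambda$, and a node that fails is still split with probability $e^{-\gamma}$. This variant releases no counts.

**Theorem 3.3.** *Let the fanout be at most $\beta$. Let $\delta>0$, and let $\delta>\lambda\ln\beta$ if the hierarchy is infinite. The top-down variant terminates with probability one, and it is $\varepsilon$-differentially private if $\lambda\ge1/\varepsilon$. Each non-terminal $v$ is reached and split with probability at least $1/(1+e^{-x(v)})$.*

The proof of [10, Theorem 4.1] divides the insertion of a sequence of length at most $l^\top$ into at most $l^\top$ steps. Each step increments one histogram entry at the nodes of one path. The score there is the histogram's total minus its largest entry, which is monotone [10, Lemma 4.1] and rises by $0$ or $1$ in each step. With the new test, $\lambda=l^\top/\varepsilon$ therefore suffices in place of $\frac{2\beta-1}{\beta-1}\cdot\frac{l^\top}\varepsilon$.

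## 4. Private Heavy-Node Classification

This section applies OffsetTree to the problem studied in [1, 8, 9] and proves a nearly matching lower bound.

### 4.1 Problem Definition

Fix a finite hierarchy, a threshold $\theta$, and $0<\eta\le\frac14$. An algorithm has *margin* $\Delta\ge0$ if, on every dataset, with probability at least $1-\eta$ it outputs an ancestor-closed set that contains all nodes with $c(v)\ge\theta+\Delta$ and no node with $c(v)<\theta-\Delta$.

The *height* of a node is the number of nodes on its longest downward path. Let $h$ be the height of the root, and let $N_k$ be the number of nodes of height $k$. Join each non-terminal node to one child of greatest height. This partitions $V$ into paths, and we write $\ell(v)$ for the number of nodes on the path through $v$. Define

$$\Psi=\sum_{\text{paths }P}\sqrt{|P|},\qquad \Gamma=\max_kN_k\sqrt k .$$

### 4.2 Upper and Lower Bounds

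**Theorem 4.1.** *Run OffsetTree with $\lambda=1/\varepsilon$ and the max rule. With $\theta(v)=\theta$, the set $S$ has margin $\frac1\varepsilon\ln\frac{|V|}{2\eta}$. With $\theta(v)=\theta+\frac{\ln\ell(v)}{2\varepsilon}$, it has margin $\frac1\varepsilon\ln\frac\Psi\eta$.*

For the lower bound, assume that all regions are nonempty and that each child's region is a proper subset of its parent's. Nodes that violate this assumption are redundant and can be deleted or merged.

**Theorem 4.2.** *If an $\varepsilon$-differentially private algorithm has margin $\Delta<\theta$, then*

$$\Delta\ge\frac1\varepsilon\ln\frac\Gamma{3\eta}-\frac32 .$$

**Corollary 2.** *The smaller margin in Theorem 4.1 exceeds this lower bound by at most $\frac1\varepsilon\ln\left(3+\frac32\ln h\right)+\frac32$. If no node has exactly one child, or if the hierarchy is a path, the excess is at most $\frac{\ln3}\varepsilon+\frac32$.*

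Letting $\eta\to0$ in Theorem 4.2 also shows that a margin of the form $\lambda\ln(C/\eta)$, valid for all $\theta$ and $\eta$, requires $\lambda\ge1/\varepsilon$. In this sense the scale in Theorem 3.1 is optimal among all algorithms.

### 4.3 Comparison with Previous Work

TreeEM has margin $\frac2\varepsilon\ln\frac{|V|}\eta$ [9, Theorem 3.1]. Theorem 4.1 gives less than half of this on every tree. On a path, $\Psi=\sqrt h$, so the ratio tends to $\frac14$ as $h$ grows with $\eta$ fixed. To avoid scanning a complete trie, [9] composes TreeEM with a private pruning stage, whereas OffsetTree needs no such stage. Table 1 summarizes the three methods.

**Table 1: Guarantees at total budget $\varepsilon$.**

| | PrivTree [10] | TreeEM [9] | OffsetTree |
|---|---|---|---|
| Scale of the decision errors | $\frac{2\beta-1}{\beta-1}\cdot\frac1\varepsilon$ | $\frac2\varepsilon$ | $\frac1\varepsilon$ |
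| Depth bias needed for privacy | yes | no | no |
| Leaf counts | need extra budget | need extra budget | included, scale $\frac1\varepsilon$ |

## 5. Connections to SVT and TreeEM

On a path, OffsetTree reports the lowest node whose noisy value exceeds its threshold, together with that value. This resembles the sparse vector technique (SVT) [5], and in particular the result of Ding et al. [3] that SVT can release the gap to its noisy threshold at no extra cost. OffsetTree has no noisy threshold. Its offset plays that role locally, which allows any number of branches to be handled at once. The SVT variants refuted in [10] have no offset, so those counterexamples do not apply to it.

The closest construction is the sampler of TreeEM, which suggested ours. If logistic noise is used with the max rule, then $Q_v=1/\Pr[v\notin S]$ satisfies

$$Q_v=e^{(c(v)-\theta(v))/\lambda}+\prod_{u\in\mathrm{ch}(v)}Q_u .$$

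This is the antichain recursion of [9, Lemma 3.4] with different weights. TreeEM uses the weights $e^{-\varepsilon|c(v)-\theta|/2}$ and keeps the highest selected nodes, which yields an exponential mechanism. OffsetTree uses one-sided weights and is determined by the lowest selected nodes. This change gives the product formula (5) and the cancellation behind Theorem 3.1.

## 6. Additional Related Work

Ghazi et al. [6] classify nodes by testing from the bottom up and closing the result under ancestors. Biswas et al. [2] study private hierarchical heavy hitters, where counts are discounted by the mass of heavy descendants. The offset is a different discount, chosen to match a privacy cost. Under approximate differential privacy with fixed parameters, the margin can grow far more slowly with the height [8], down to $O(\log\log h)$ [1]. Those results use a weaker privacy notion and are not comparable with ours. Our lower bounds refine the packing method of Hardt and Talwar [7].

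## 7. Concluding Remarks

A hierarchical decomposition and its leaf counts can be released at the privacy cost of a single Laplace histogram. The noise scale is optimal, and so is the range of threshold growth rates on infinite hierarchies. These results are theoretical, and we have not measured the effect of the offsets on range queries over real data. It remains open whether the $\log\log h$ gap in Corollary 2 can be closed, and whether counts can also be released at no cost for general scores.

## References

[1] E. Bao, G. Cormode, X. Xiao, and T. Yu. BetweenCut: Private heavy-node classification with doubly logarithmic error in tree height. arXiv:2610.10075.

[2] A. Biswas, G. Cormode, Y. Kanza, D. Srivastava, and Z. Zhou. Differentially private hierarchical heavy hitters. *Proc. ACM Manag. Data*, 2(5), 2024.

[3] Z. Ding, Y. Wang, D. Zhang, and D. Kifer. Free gap information from the differentially private sparse vector and noisy max mechanisms. *PVLDB*, 13(3), 2019.

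[4] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[5] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.*, 9(3–4), 2014.

[6] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, and K. Wu. On differentially private counting on trees. In *ICALP*, 2023.

[7] M. Hardt and K. Talwar. On the geometry of differential privacy. In *STOC*, 2010.

[8] C. J. Lebeda, D. Erb, T. Cebere, and A. Bellet. Lumberjack: Better differentially private random forests through heavy hitter detection in trees. arXiv:2605.22756.

[9] C. J. Lebeda and H. Wu. Hierarchies for free: Optimal pure-DP heavy hitters on trees. arXiv:2612.48697.

[10] J. Zhang, X. Xiao, and X. Xie. PrivTree: A differentially private algorithm for hierarchical decompositions. In *SIGMOD*, 2016. arXiv:1601.03229.

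## Appendix: Proofs

**Proof of Lemma 3.1.** Write $g_w(b)$ for $g_w((b(u))_{u\in\mathrm{ch}(w)})$, and use the same shorthand for other functions on nodes. On a finite hierarchy, unrolling the recursion gives

$$B(v)=\sum_{w\preceq v}g_w(b). \tag{7}$$

On an infinite hierarchy, let $B_m$ be the offsets after cutting at depth $m$, with $B_m=0$ at depths $m$ and beyond. By (3), the map $x\mapsto\sum_ux_u+g_v(c-x)$ is nondecreasing in each coordinate. Since $B_{m+1}\ge0=B_m$ at depths $m$ and beyond, upward induction gives $B_{m+1}\ge B_m$ everywhere.

For non-terminal $w$, let $p_w=\Pr[(c(u)+Z_u)_{u\in\mathrm{ch}(w)}\in R_w]$. The counts of the children sum to at most $n$, so (2) gives $p_w\le e^{n/\lambda}\pi_w$ and $p_w<1$. Hence $\sum_wp_w<\infty$, and therefore

$$\sum_wg_w(c)=-\lambda\sum_w\ln(1-p_w)<\infty.$$

Now $B_m(v)$ is the sum of $g_w(c-B_m)$ over the nodes $w\preceq v$ of depth less than $m$. Each term lies in $[0,g_w(c)]$, so $B_m(v)$ increases to a finite limit. Continuity of $g_w$ and dominated convergence then give (7).

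Node $w$ fires with probability $1-e^{-g_w(b)/\lambda}\le p_w$. By the Borel–Cantelli lemma, only finitely many nodes fire with probability one, and then $\mathcal T$ is finite. The tests at different nodes use disjoint sets of noise variables, so they are independent. By (7), no $w\preceq v$ fires with probability $e^{-B(v)/\lambda}$. ∎

**Proof of Theorem 3.2.** Part (a) holds because $b\le c$ and the rule is monotone.

For (c), the independence argument used for (5) shows that the left side equals

$$\int_E\prod_{v\in A}e^{-B(v)/\lambda}f\big(y_v-c(v)+B(v)\big)\,dy .$$

By (2), each factor is at most $f(y_v-c(v))$, which proves (c). Part (b) is the case in which $A=\mathrm{ch}(v)$ and $E$ is the complement of $R_v$.

For (d), consider the path of nodes that contain the point. By (7), $B$ is nonincreasing along this path, and it tends to zero if the path is infinite. If no node on the path has $B>s$, there is nothing to prove. Otherwise let $w$ be the deepest such node. If the point lies in a leaf $v$ with $B(v)>s$, then $w\preceq v$, so $w$ is not split. This has probability $e^{-B(w)/\lambda}<e^{-s/\lambda}$. ∎

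**Proof of Corollary 1.** Privacy follows from Theorem 3.1, and the first inequality is part of (6).

A node $v$ has $\beta^j$ descendants $j$ levels below it. Each has count at most $c(v)$ and threshold $\theta(v)+j\delta$. By (6) and a union bound,

$$\Pr[v\in S]\le\tfrac12e^{\varepsilon(c(v)-\theta(v))}\sum_{j\ge0}(\beta e^{-\varepsilon\delta})^j,$$

which is the second inequality. Summing it over all $v$, with $c(v)\le n$, shows that $\mathbb E|S|<\infty$.

Let $\varepsilon\delta=\ln(2\beta)$. A node of depth $d$ with $c(v)\le\theta$ then belongs to $S$ with probability at most $(2\beta)^{-d}$. If $|\mathcal T^*|>1$, the root is not such a node. The expected number of such nodes in $S$ is therefore at most $\sum_{d\ge1}2^{-d}=1$. All other nodes of $S$ are split in $\mathcal T^*$, and $|\mathcal T^+|=1+\beta|S|$. The size bound follows. ∎

**Proof of Lemma 3.2.** Fix a node $v$ of depth $d$, and place $\lceil|\theta|+\delta d\rceil$ tuples in its region. On this dataset, $v$ is split with probability at least $\frac12$. By group privacy, it is split on the empty dataset with probability at least

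$$\tfrac12e^{-\varepsilon(|\theta|+1+\delta d)}\ \ge\ \tfrac12e^{-\varepsilon(|\theta|+1)}\beta^{-d}.$$

Each level thus contributes at least a fixed positive amount to the expected size. ∎

**Proof of Theorem 3.3.** No score exceeds that of the root. Hence the splitting probabilities at depth $d$ tend uniformly to $e^{-\gamma}$ as $d\to\infty$. On an infinite hierarchy $e^{-\gamma}<1/\beta$, so the expected output size is finite and the algorithm terminates with probability one.

Let $\sigma(x)=1/(1+e^{-x})$, $a=1/\lambda$, and $\rho(x)=\sigma(x+a)/\sigma(x)$. Direct calculation gives

$$\psi(x)=\frac{\sigma(x)}{\sigma(x+\gamma)},\qquad 1-\psi(x)=\frac{1-e^{-\gamma}}{1+e^x},\qquad \rho(x)=\frac{e^a(1+e^x)}{1+e^{x+a}} .$$

Thus $\psi$ is increasing, and $\rho$ decreases from $e^a$ to $1$.

Fix an output tree. Its probability is the product of $\psi(x(v))$ over its internal nodes and $1-\psi(x(v))$ over its non-terminal leaves. An insertion raises $x$ by at most $a$ along one path. This path contains at most one leaf of the tree, whose factor changes by a ratio in $[e^{-a},1]$.

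Let $x_1,\dots,x_m$ be the values, before the insertion, at the internal nodes on the path, from top to bottom. Then $x_{i-1}\ge x_i+\gamma$, so $\rho(x_{i-1})\le\rho(x_i+\gamma)$. If $m\ge1$, the product of their factors changes by a ratio that is at least $1$ and at most

$$\prod_{i=1}^m\frac{\psi(x_i+a)}{\psi(x_i)}=\prod_{i=1}^m\frac{\rho(x_i)}{\rho(x_i+\gamma)}\le\frac{\rho(x_m)}{\rho(x_1+\gamma)}\le e^a .$$

The overall ratio lies in $[e^{-a},e^a]$, which proves privacy.

Finally, let $v$ have depth $d$. Its ancestor $j$ levels above has value at least $x(v)+j\gamma$. Hence $v$ is reached and split with probability at least

$$\prod_{j=0}^d\psi(x(v)+j\gamma)=\frac{\sigma(x(v))}{\sigma(x(v)+(d+1)\gamma)}\ge\sigma(x(v)).\qquad∎$$

**Proof of Theorem 4.1.** Call $v$ *heavy* if $c(v)\ge\theta+\Delta$, and *light* if $c(v)<\theta-\Delta$. Descendants of light nodes are light. So if $S$ contains a light node, then $\hat b(w)>\theta(w)$ for some light $w$. Since $S$ is ancestor-closed, if it misses a heavy node, then it misses a heavy node that has no heavy child.

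With $\theta(v)=\theta$, each of these events has probability at most $\frac12e^{-\varepsilon\Delta}$ by (6). There is at most one event per node, so the failure probability is at most $\frac12|V|e^{-\varepsilon\Delta}$.

With $\theta(v)=\theta+\frac{\ln\ell(v)}{2\varepsilon}$, the light nodes contribute at most

$$\tfrac12e^{-\varepsilon\Delta}\sum_v\ell(v)^{-1/2}=\tfrac12\Psi e^{-\varepsilon\Delta}.$$

Each path $P$ of the partition contains at most one heavy node without a heavy child. By (6), that node is missed with probability at most $\frac12\sqrt{|P|}\,e^{-\varepsilon\Delta}$. The total failure probability is thus at most $\Psi e^{-\varepsilon\Delta}$. Setting each bound equal to $\eta$ gives the stated margins. ∎

**Proof of Theorem 4.2.** Fix $k\le h$ and put $M=N_k$. The nodes of height $k$ have disjoint regions. From the $i$-th of them, follow a downward path $u_{i,1},\dots,u_{i,k}$. Choose a point $t_{i,j}\in\mathrm{dom}(u_{i,j})\setminus\mathrm{dom}(u_{i,j+1})$ for each $j<k$, and a point $t_{i,k}\in\mathrm{dom}(u_{i,k})$. Let $a\ge0$ be the largest integer less than $\theta-\Delta$, and let $r=\lceil\theta+\Delta\rceil-a$. Then $r<2\Delta+2$.

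For $z\in\{0,\dots,k\}^M$, define a dataset $D_z$ as follows. For each $i$, it contains $a$ copies of $t_{i,k}$, and also $r$ copies of $t_{i,z_i}$ if $z_i\ge1$. The first $z_i$ nodes of path $i$ have count at least $\theta+\Delta$, and its other nodes have count less than $\theta-\Delta$. Let $\hat z_i$ be the number of nodes of path $i$ in the output. On $D_z$, we have $\hat z=z$ with probability at least $1-\eta$.

Fix $i$, the other coordinates $z_{-i}$, and $j\in\{1,\dots,k\}$. For $0\le s\le r$, let $\Pr_{j,s}$ refer to the dataset with $z_i=0$, extended by $s$ copies of $t_{i,j}$. Define

$$E_j=\{\hat z_{-i}=z_{-i},\ \hat z_i=j\},\qquad F_j=\{\hat z_{-i}=z_{-i},\ \hat z_i\ne j\}.$$

The counts on the other paths do not depend on $s$, so $\Pr_{j,s}[E_j]+\Pr_{j,s}[F_j]\ge\frac34$ for every $s$. Also, $\Pr_{j,0}[E_j]\le\frac14$ and $\Pr_{j,r}[E_j]\ge\frac34$. Let $s\ge1$ be the least index with $\Pr_{j,s}[E_j]\ge\frac38$. Then $\Pr_{j,s-1}[F_j]\ge\frac38$, and group privacy gives

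$$\Pr\nolimits_{j,0}[E_j]\cdot\Pr\nolimits_{j,r}[F_j]\ \ge\ \left(\tfrac38\right)^2e^{-\varepsilon s}e^{-\varepsilon(r-s+1)}\ \ge\ \kappa^2,\qquad\text{where }\kappa=\tfrac13e^{-\varepsilon(\Delta+3/2)}.$$

Now draw the coordinates of $z$ independently. Each equals $0$ with probability $\frac12$, and each $j\ge1$ with probability $\frac1{2k}$. Given $z_{-i}$, the probability that $\hat z$ differs from $z$ in coordinate $i$ and nowhere else is

$$\sum_{j=1}^k\left(\frac12\Pr\nolimits_{j,0}[E_j]+\frac1{2k}\Pr\nolimits_{j,r}[F_j]\right)\ \ge\ k\cdot\frac\kappa{\sqrt k}=\kappa\sqrt k,$$

by the inequality of arithmetic and geometric means. These events are disjoint for different $i$, and each implies $\hat z\ne z$. Hence $\eta\ge N_k\sqrt k\,\kappa$. Maximizing over $k$ and solving for $\Delta$ proves the theorem. ∎

**Proof of Corollary 2.** A path of the partition with $\ell$ nodes contains one node of each height $1,\dots,\ell$. Exactly $N_k$ paths therefore have at least $k$ nodes. Using $1-x\le-\ln x$ for the terms with $k\ge2$,

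$$\Psi=\sum_{k=1}^hN_k\big(\sqrt k-\sqrt{k-1}\big)\le\Gamma\sum_{k=1}^h\Big(1-\sqrt{1-\tfrac1k}\Big)\le\Gamma\Big(1+\tfrac12\ln h\Big).$$

This gives the first claim. If no node has exactly one child, then $|V|/2<N_1\le\Gamma$. On a path, $\Psi=\Gamma=\sqrt h$. In both cases $\min\{|V|/2,\Psi\}\le\Gamma$, which gives the second claim. ∎
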